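# A Short Proof of the Error Bound for Invariant Finite Belief Sets via Posterior Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that pays for what it perceives must plan over a continuum of beliefs. The method of invariant finite belief sets, due to Hibbard, Tanaka and Topcu, confines the agent to finitely many beliefs, and their main theorem bounds the resulting loss. We give a short, self-contained proof of a stronger bound. Each posterior belief is split into sampled beliefs with the same mean. By concavity, this cannot raise the cost incurred after perception, so only one entropy difference has to be estimated. The resulting bound is linear in the sample spacing, requires no regularity assumption on the value function, and is sharp up to an absolute constant.

*Key words:* Perception and sensing; Approximate dynamic programming; Rational inattention.

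## 1 Introduction

When sensing is costly, an agent must decide what to observe as well as what to do. Hibbard et al. (2021) call this problem simultaneous perception-action design (SPADE). They make it tractable by admitting only sensors whose posterior beliefs lie in a prescribed finite set. Their main result, Theorem 3, bounds the loss caused by this restriction in terms of the sample spacing, the costs, the logarithms of the prior beliefs, and a modulus of continuity of the unknown optimal value function. They leave open when that function is uniformly continuous. All our references to their work are to the arXiv version.

The only earlier argument for the theorem that we know of is the original one. It rounds each posterior to a nearest sample and averages the action strategy over the rounding cells. It then compares the perception, environmental and future costs separately. Rounding, however, need not preserve the mean of the posteriors, so the rounded sensor need not be a probability kernel (see Section 5). A complete proof has to respect this mean constraint.

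We split each posterior instead of rounding it. The mean constraint then holds automatically, no action strategy has to be constructed, and one application of Jensen's inequality handles both the environmental and the future costs. It remains to bound the entropy lost in a split, which we do by choosing the split of least variance. Apart from elementary convexity and the contraction principle, the proof uses only linear programming duality.

These ingredients have precedents. The description of a sensor by its distribution of posteriors is classical (Aumann and Maschler (1995); Kamenica and Gentzkow (2011)), and Miao and Xing (2023) apply it to dynamic rational inattention. Concavity of the value function under partial observation goes back to Åström (1969). Lovejoy (1991) combines it with interpolation on a belief grid to bound the value of a partially observable Markov decision process. The information supplied by interpolation is fictitious in that setting, whereas a SPADE agent can buy it.

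Our splitting step is closest to the dual quantization of Pagès and Wilbertz (2012), which replaces nearest-neighbor rounding by a split of least variance. The variance estimate that we need is a case of a theorem of Wegmann (1980) on the non-convexity measures of Cassels (1975); see Fradelizi et al. (2018, Theorem 2.15). We prove it directly. Posteriors are also split in channel upgrading, and for two states our entropy estimate follows from Ordentlich and Tal (2020, Lemma 9). Our contribution is the entropy estimate for an arbitrary sample set in any dimension, and the proof of the error bound that it yields.

## 2 Notation

Bold symbols are random variables. For a finite set $S$, we write $\Delta(S)$ for the probability simplex. The support of $p\in\Delta(S)$ is $\overline S(p)$, and its entropy is $H(p)=-\sum_s p(s)\log p(s)$, with $0\log0=0$. Logarithms are natural; another base only rescales the weight $\beta$ below.

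A *splitting* of $b\in\Delta(S)$ is a random element $\mathbf x$ of $\Delta(S)$ that takes finitely many values and satisfies $\mathbb E\mathbf x=b$. Necessarily $\overline S(\mathbf x)\subseteq\overline S(b)$ with probability one.

## 3 Simultaneous Perception-Action Design

We first recall the model of Hibbard et al. (2021).

### 3.1 Perception Model

Let $S$ and $A$ be finite sets of states and actions. We take $|S|\ge2$, since otherwise there is only one belief and no approximation error. In posterior belief $p$, action $a$ has expected cost $C_a^\top p=\sum_sC(s,a)p(s)$ and leads to the prior belief $\Phi_ap$, where $\Phi_a$ is the column-stochastic transition matrix. The discount factor is $\gamma\in[0,1)$, and information has weight $\beta\geq0$.

In prior belief $b$, the agent selects a kernel $\mathcal P(z|s)$ with a finite observation alphabet of any size. Write $\mathcal P^z=[\mathcal P(z|s):s\in S]^\top$. Observation $z$ has probability $\alpha^z=b^\top\mathcal P^z$ and, if $\alpha^z>0$, gives the posterior $\hat b^z=\operatorname{diag}(\mathcal P^z)b/\alpha^z$. The perception cost is the mutual information
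$$R(b,\mathcal P)=H(b)-\sum\nolimits_z\alpha^zH(\hat b^z).$$
For a bounded function $V$ on $\Delta(S)$, the action and perception stages of the Bellman operator $T$ are
$$\hat V(p)\triangleq\min_{a\in A}\big\{C_a^\top p+\gamma V(\Phi_ap)\big\},\tag{1}$$
$$(TV)(b)\triangleq\inf_{\mathcal P}\Big\{\beta R(b,\mathcal P)+\sum\nolimits_z\alpha^z\hat V(\hat b^z)\Big\}.\tag{2}$$
The operator $T$ preserves boundedness, is monotone, and satisfies $T(V+c)=TV+\gamma c$ for constants $c$. It is therefore a contraction in the supremum norm, and its iterates converge uniformly to its unique bounded fixed point $V^*$.

### 3.2 Perception Strategies as Splittings

The posterior produced by a kernel is a splitting of $b$. Conversely, a splitting that takes the value $p^z$ with probability $\alpha^z$ is produced by the kernel $\mathcal P(z|s)=\alpha^zp^z(s)/b(s)$, with $\mathcal P(\cdot|s)$ arbitrary when $b(s)=0$. These numbers sum to one over $z$ precisely because the mean is $b$. Hence
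$$(TV)(b)=\inf_{\mathbf x}J_V(\mathbf x),\qquad J_V(\mathbf x)\triangleq\beta H(b)+\mathbb E\big[\hat V(\mathbf x)-\beta H(\mathbf x)\big],\tag{3}$$
where $\mathbf x$ ranges over the splittings of $b$.

**Remark 1.** Hibbard et al. also allow infinite alphabets, which gives the same infimum. Indeed, the mean of an integrable random vector in a Euclidean space lies in the convex hull of its range (Ferguson (1967, Section 2.7)). Applied to $(\mathbf x,\hat V(\mathbf x)-\beta H(\mathbf x))$, this replaces any random posterior by a finitely valued one with the same mean and cost.

## 4 Method of Invariant Finite Belief Sets

### 4.1 The Restricted Dynamic Program

Fix a finite set $\hat{\mathcal B}\subset\Delta(S)$ of posterior beliefs, and let $\mathcal B=\{\Phi_ap:a\in A,\ p\in\hat{\mathcal B}\}$ be the associated prior beliefs. We keep the standing assumption of the method.

**Assumption 1.** *Every vertex of $\Delta(S)$ belongs to $\hat{\mathcal B}$.*

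The method admits exactly those kernels whose posteriors lie in $\hat{\mathcal B}$. By Section 3.2, its Bellman operator is
$$(\tilde TV)(b)\triangleq\min\big\{J_V(\mathbf x):\mathbf x\text{ is a splitting of }b\text{ with values in }\hat{\mathcal B}\big\}.\tag{4}$$
This is a linear program in the law of $\mathbf x$, and Assumption 1 makes it feasible for every $b\in\Delta(S)$. It involves $V$ only through $V|_{\mathcal B}$, so $\tilde T$ also acts on $\mathbb R^{\mathcal B}$. Like $T$, it is monotone and satisfies $\tilde T(V+c)=\tilde TV+\gamma c$. Thus, from any $\tilde V_0\in\mathbb R^{\mathcal B}$, the iterates $\tilde V_k=\tilde T^k\tilde V_0$ converge to its unique fixed point $\tilde V^*$.

### 4.2 Approximation of Value Functions

For $q\in\Delta(S)$, let $\pi(q)$ be a point nearest to $q$ in $\|\cdot\|_\infty$ among the points of $\hat{\mathcal B}$ with support contained in $\overline S(q)$. The density parameter is
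$$\hat\epsilon\triangleq\sup_{q\in\Delta(S)}\|q-\pi(q)\|_\infty .$$
Let $\hat\delta>0$ be such that $|V^*(b)-V^*(b')|\le\hat\delta$ whenever $\|b-b'\|_\infty\le\hat\epsilon|S|$. The constant in the theorem of Hibbard et al. is
$$\epsilon\triangleq\gamma\hat\delta+\hat\epsilon\beta|\log\hat\epsilon|\,|S|+\hat\epsilon\Big(\beta\max_{b\in\mathcal B}\sum_{s\in\overline S(b)}|\log b(s)|+\sum_{s,a}|C(s,a)|\Big).\tag{5}$$
Their formula leaves $b$ unquantified. A bound that is uniform over $\mathcal B$ requires the maximum, as Section 5 confirms.

The proof rests on two lemmas.

**Lemma 1.** *The function $V^*$ is concave, and so is the function $\hat V^*$ obtained from it by (1).*

**Proof:** See Appendix A. $\Box$

**Lemma 2.** *Under Assumption 1, every $p\in\Delta(S)$ has a splitting $\mathbf y$ with values in $\hat{\mathcal B}$ such that*
$$H(p)-\mathbb EH(\mathbf y)\le|\overline S(p)|\,\hat\epsilon .$$

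**Proof:** See Appendix A. $\Box$

We can now state the main result. Part (b) is Theorem 3 of Hibbard et al. (2021).

**Theorem 1.** *Suppose that Assumption 1 holds, and let $d=\max_{b\in\mathcal B}|\overline S(b)|\le|S|$.*

*(a) For every $b\in\mathcal B$,*
$$0\le\tilde V^*(b)-V^*(b)\le\frac{\beta d\hat\epsilon}{1-\gamma}.$$

*(b) For every $\tilde V_0\in\mathbb R^{\mathcal B}$,*
$$\limsup_{k\to\infty}\big\|V^*|_{\mathcal B}-\tilde V_k\big\|_\infty\le\frac{\epsilon}{1-\gamma}.$$

**Proof:** (a) Let $\mathbf x$ be any splitting of any $b\in\Delta(S)$. Given $\mathbf x=p$, draw $\mathbf y$ from the splitting of $p$ in Lemma 2. Then $\mathbb E[\mathbf y|\mathbf x]=\mathbf x$, so $\mathbf y$ is a splitting of $b$ with values in $\hat{\mathcal B}$. Moreover,
$$J_{V^*}(\mathbf y)-J_{V^*}(\mathbf x)=\mathbb E\big[\hat V^*(\mathbf y)-\hat V^*(\mathbf x)\big]+\beta\,\mathbb E\big[H(\mathbf x)-H(\mathbf y)\big].$$
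The first term is nonpositive by Lemma 1 and Jensen's inequality. The second is at most $\beta|\overline S(b)|\hat\epsilon$ by Lemma 2. Taking the infimum over $\mathbf x$ and using $TV^*=V^*$ gives the right-hand inequality in
$$V^*(b)\le(\tilde TV^*)(b)\le V^*(b)+\beta|\overline S(b)|\hat\epsilon .\tag{6}$$
The left-hand inequality holds because (4) admits fewer splittings than (3). Since $\tilde T$ is monotone and $\tilde T(V+c)=\tilde TV+\gamma c$, induction yields
$$V^*\le\tilde T^kV^*\le V^*+(1+\gamma+\dots+\gamma^{k-1})\beta d\hat\epsilon\quad\text{on }\mathcal B.$$
Letting $k\to\infty$ proves (a).

(b) Since $\tilde V_k\to\tilde V^*$, it suffices to show that $\beta d\hat\epsilon\le\epsilon$. Every belief is within $1-1/|S|$ of the vertex at its most likely state, so $0<\hat\epsilon\le1-1/|S|$. Choose $b\in\mathcal B$ with $|\overline S(b)|=d$. The inequality $|\log t|\ge1-t$ gives
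$$|S|\,|\log\hat\epsilon|+\sum_{s\in\overline S(b)}|\log b(s)|\ge1+(d-1)=d.$$
Multiply by $\beta\hat\epsilon$ and note that the other terms of (5) are nonnegative. $\Box$

Part (a) shows that the error tends to zero with $\hat\epsilon$, with no hypothesis on $V^*$.

**Remark 2.** Inequality (6) also answers the continuity question of Hibbard et al. The function $\tilde TV^*-\beta H$ on $\Delta(S)$ is the value of a linear program with right-hand side $b$. By duality it is a maximum of finitely many linear functions, so $\tilde TV^*$ is continuous. Taking sample sets with $\hat\epsilon\to0$ in (6) exhibits $V^*$ as a uniform limit of continuous functions on a compact set. Hence $V^*$ is always uniformly continuous.

## 5 Example: An Agent Without Environmental Costs

This section is not needed for the proof. Let $C=0$ and $\beta>0$. An uninformative sensor is then optimal and $V^*=0$, so $\tilde V^*$ is exactly the approximation error.

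*Theorem 1(a) is sharp up to a constant.* Fix an integer $N\ge|S|$, and let $\hat{\mathcal B}$ consist of the beliefs whose coordinates are multiples of $1/N$. Rounding coordinates up or down while preserving their sum shows that $\hat\epsilon\le1/N$. Let every transition lead to one prior $b$, with $b(s)=1/(eN)$ for all states but one. Then $\mathcal B=\{b\}$ and $d=|S|$. Any splitting $\mathbf y$ of $b$ with values in $\hat{\mathcal B}$ satisfies
$$H(b)-\mathbb EH(\mathbf y)=\sum_s\mathbb E\Big[\mathbf y(s)\log\frac{\mathbf y(s)}{b(s)}\Big]\ge\frac{d-1}{eN}.$$
Indeed, in each of the $d-1$ small coordinates the logarithm is at least one whenever $\mathbf y(s)\ne0$, and the remaining term is nonnegative by Jensen's inequality. Therefore
$$\tilde V^*(b)-V^*(b)\ge\frac{\beta(d-1)}{eN(1-\gamma)}\ge\frac1{2e}\cdot\frac{\beta d\hat\epsilon}{1-\gamma}.$$

*Rounding need not give a sensor.* Take two states, let $\hat{\mathcal B}$ consist of the vertices, and let every transition lead to $b=(2/3,1/3)$. The optimal posterior is $b$ itself, which rounds to $(1,0)$. The kernel built from the rounded posteriors in Appendix C of Hibbard et al. (2021) then has total mass $3/2$ in the first state and $0$ in the second.

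*The maximum in (5) cannot be replaced by an arbitrary prior.* Take three states and $\gamma=0$, and let $\hat{\mathcal B}$ consist of the vertices, so that $\hat\epsilon=2/3$. Choose the transitions so that $\mathcal B$ contains a vertex and the uniform belief. The error at the uniform belief is $\beta\log3$, whereas (5) evaluated at the vertex would be only $\beta\log(9/4)$.

## 6 Conclusion and Future Work

We proved the error bound for invariant finite belief sets by refining an arbitrary sensor until its posteriors lie in the sample set. The refinement costs at most $\beta d\hat\epsilon$ per step, whatever the environmental costs may be. In the first example of Section 5, the loss arises near the boundary of the simplex. This suggests studying sample sets that are denser there. The proof of Theorem 1(a) converts any improvement of Lemma 2 for such sets into an improved error bound.

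## References

K. J. Åström. Optimal control of Markov processes with incomplete state information II: The convexity of the loss function. *J. Math. Anal. Appl.*, 26:403–406, 1969.

R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

J. W. S. Cassels. Measures of the non-convexity of sets and the Shapley–Folkman–Starr theorem. *Math. Proc. Cambridge Philos. Soc.*, 78:433–436, 1975.

T. S. Ferguson. *Mathematical Statistics: A Decision Theoretic Approach*. Academic Press, 1967.

M. Fradelizi, M. Madiman, A. Marsiglietti, and A. Zvavitch. The convexification effect of Minkowski summation. *EMS Surv. Math. Sci.*, 5:1–64, 2018. arXiv:1704.05486.

M. Hibbard, T. Tanaka, and U. Topcu. Simultaneous perception-action design via invariant finite belief sets. arXiv:2109.05073, 2021.

E. Kamenica and M. Gentzkow. Bayesian persuasion. *Amer. Econ. Rev.*, 101:2590–2615, 2011.

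W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Oper. Res.*, 39:162–175, 1991.

J. Miao and H. Xing. Dynamic discrete choice under rational inattention. *Economic Theory*, 2023. doi:10.1007/s00199-023-01512-1.

O. Ordentlich and I. Tal. An upgrading algorithm with optimal power law. arXiv:2004.00869, 2020.

G. Pagès and B. Wilbertz. Intrinsic stationarity for vector quantization: Foundation of dual quantization. *SIAM J. Numer. Anal.*, 50:747–780, 2012. arXiv:1010.4642.

R. Wegmann. Einige Maßzahlen für nichtkonvexe Mengen. *Arch. Math.*, 34:69–74, 1980.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** Suppose that $V$ is bounded and concave. Then $\hat V$ is concave, being a minimum of concave functions. So is its perspective $W(u)=\|u\|_1\hat V(u/\|u\|_1)$ on the nonnegative orthant, where $W(0)=0$. For a fixed kernel $\mathcal P$, writing the mutual information as $H(\mathbf z)-H(\mathbf z|\mathbf s)$ turns the objective in (2) into
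$$\beta H\Big(\sum_sb(s)\mathcal P(\cdot|s)\Big)-\beta\sum_sb(s)H\big(\mathcal P(\cdot|s)\big)+\sum_zW\big(\operatorname{diag}(\mathcal P^z)b\big),$$
which is concave in $b$. The set of kernels does not depend on $b$, so the infimum $TV$ is concave. Hence $V^*=\lim_kT^k0$ is concave, and therefore so is $\hat V^*$. $\Box$

**Proof of Lemma 2:** Let $n=|\overline S(p)|$, and let $F$ be the face of $\Delta(S)$ consisting of the beliefs supported in $\overline S(p)$. Take the law of $\mathbf y$ to be a solution of the linear program
$$\min_{\lambda\ge0}\ \sum_{u\in\hat{\mathcal B}\cap F}\lambda_u\|u-p\|_2^2\qquad\text{s.t.}\qquad\sum_{u\in\hat{\mathcal B}\cap F}\lambda_uu=p.$$
The program is feasible by Assumption 1, and its constraint forces $\sum_u\lambda_u=1$. Strong duality gives $w\in\mathbb R^S$ such that the function $h(u)=w^\top u-\|u-p\|_2^2$ satisfies
$$h\le0\ \text{ on }\hat{\mathcal B}\cap F,\qquad h(p)=\mathbb E\|\mathbf y-p\|_2^2 .$$

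Let $q$ maximize $h$ on $F$, and put $v=\pi(q)-q$. Since $\overline S(\pi(q))\subseteq\overline S(q)$, we have $\pi(q)\in\hat{\mathcal B}\cap F$, and $q+tv\in F$ for small $t$ of either sign. The derivative of $h$ at $q$ along $v$ therefore vanishes, so $h(\pi(q))=h(q)-\|v\|_2^2$. Writing $\sigma_s$ for the standard deviation of $\mathbf y(s)$, we obtain
$$\sum_s\sigma_s^2=h(p)\le h(q)=h(\pi(q))+\|v\|_2^2\le n\hat\epsilon^2.\tag{7}$$

For $s\in\overline S(p)$, the ratio $\mathbf r_s=\mathbf y(s)/p(s)$ is nonnegative and has mean one. Jensen's inequality for the logarithm, under the probability measure with density $\mathbf r_s$, gives
$$\mathbb E[\mathbf r_s\log\mathbf r_s]\le\log\mathbb E[\mathbf r_s^2]=\log\Big(1+\frac{\sigma_s^2}{p(s)^2}\Big)\le\frac{\sigma_s}{p(s)}.$$
The last step uses $\log(1+t^2)\le t$ for $t\ge0$, which follows by integrating $2t/(1+t^2)\le1$. By the Cauchy–Schwarz inequality and (7),
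$$H(p)-\mathbb EH(\mathbf y)=\sum_{s\in\overline S(p)}p(s)\,\mathbb E[\mathbf r_s\log\mathbf r_s]\le\sum_{s\in\overline S(p)}\sigma_s\le\sqrt{n\cdot n\hat\epsilon^2}=n\hat\epsilon .\qquad\Box$$
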